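\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\def\reals{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\trans}{\intercal}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\xn}{\vec{x}^{(n)}}
\newcommand{\tn}{\vec{t}^{(n)}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The sparsest targets that guarantee a minimum in multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62J12, 68T07, 52B05, 52C25}

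\begin{document}

\begin{abstract}
  The cross-entropy loss of a soft-max layer with $C$ classes and $D$
  features need not have a minimum. Ambiguous targets can force a
  minimum to exist for almost every choice of the inputs, and we ask
  how little ambiguity is enough. Let us say that a target with $s$
  non-zero entries records $s-1$ disagreements. The formula for the
  Hessian, evaluated at the targets, can certify a minimum only if
  there is a disagreement for each of the $(C-1)D$ free weights. We
  prove that the true rate is two thirds of a disagreement per weight:
  more than $\frac23(D-4)(C-1)$ disagreements are always necessary,
  and $\frac23(D+3)(C-1)$ suffice for large $C$. The rate $2/3$ is
  already reached when $D$ and $C/D^2$ tend to infinity. We also show
  that it is coNP-hard to recognize the targets which guarantee a
  minimum.
\end{abstract}

\maketitle

\section{Notation and definitions}
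We consider a soft-max layer with $D\ge1$ inputs and $C\ge2$ classes,
in the notation of Rychlik \cite{rychlik}. The inputs $\xn\in\reals^D$,
$n=1,\dots,N$, are the columns of a matrix $\vec{X}$. The targets
$\tn\in\reals^C$ are probability vectors, and they are the columns of
a matrix $\vec{T}$. A $C\times D$ weight matrix $\vec{W}$ incurs the loss
\[
  L(\vec{W})=-\sum_{n=1}^N\sum_{j=1}^C t_j^{(n)}\log y_j^{(n)},
  \qquad \vec{y}^{(n)}=\boldsymbol\sigma\bigl(\vec{W}\xn\bigr),
\]
where $\boldsymbol\sigma$ is the soft-max function. Adding the same
vector to all rows of $\vec{W}$ does not affect $L$, so we work on
\[ Z=\{\vec{W}:\ones^\trans\vec{W}=0\},\qquad \dim Z=(C-1)D. \]
It is shown in \cite{rychlik} that $L|Z$ is strictly convex if
$\rank\vec{X}=D$. The convergence results of that paper assume that a
minimum exists.

The same paper allows $t_j^{(n)}$ to be the share of human annotators
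who put sample $n$ in class $j$. We write
\[
  S_n=\bigl\{j:t_j^{(n)}>0\bigr\},\qquad
  \nu(\vec{T})=\sum_{n=1}^N\bigl(|S_n|-1\bigr),
\]
and call $\nu(\vec{T})$ the number of \emph{disagreements}. A class
$j$ \emph{lies in} sample $n$ if $j\in S_n$, and the sample is
\emph{ambiguous} if $|S_n|\ge2$. Enough disagreement makes the minimum
exist without any regularizer.

\begin{definition}[Safe targets]
  The matrix $\vec{T}$ is \emph{$D$-safe} if $L|Z$ has exactly one
  minimum point for Lebesgue almost every $D\times N$ matrix $\vec{X}$.
  By $\nu_{\min}(C,D)$ we denote the least value of $\nu(\vec{T})$ over
  all $D$-safe matrices with $C$ rows and any number of columns.
\end{definition}

\begin{example}
  \label{ex:star}
  For every $j\ge2$ take $D$ samples with support $\{1,j\}$. These
  targets are $D$-safe, as will be clear from Lemma~\ref{lem:escape}.
  Hence $\nu_{\min}(C,D)\le(C-1)D$.
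\end{example}

How small is $\nu_{\min}(C,D)$? Each disagreement imposes one linear
equation on a direction in which the weights could run off to
infinity. This suggests that one disagreement per free weight is
needed. The correct rate turns out to be \textbf{two thirds}:
\[
  \tfrac23(D-4)\;<\;\frac{\nu_{\min}(C,D)}{C-1}\;\le\;\tfrac23(D+3).
\]
The lower bound holds for all $C$ and $D$ (Theorem~\ref{thm:lower}).
The upper bound holds for every $D$ and all sufficiently large $C$, and
its asymptotic form needs only $C\gg D^2$ (Theorem~\ref{thm:upper}).
Below one disagreement per weight, safety depends on inequalities as
well as equations, and it becomes hard to decide
(Theorem~\ref{thm:hard}).

\subsection{Related reading}
For a fixed $\vec{X}$, the existence of the minimum is governed by the
separation criterion of Albert and Anderson \cite{albert}; see
\cite{fienberg,sablica} for more general models. Random inputs with
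one-hot targets are treated in \cite{candes,deloera}. The closest
earlier result is that of Nwaigwe and Rychlik \cite{nwaigwe}, who prove
that a minimum exists if all entries of $\vec{T}$ are positive. Their
argument needs only $D$ positive columns, which is again $(C-1)D$
disagreements.

Safety is an analogue of the maximum likelihood threshold of a Gaussian
graphical model. That threshold is bounded by a generic rank from
rigidity theory \cite{gross}, and the bound need not be attained
\cite{blekherman}. The generic rank relevant to us was found by
Whiteley \cite{whiteley}, and it has reappeared in coding theory
\cite{bgm,bdggl}. The faces of cyclic polytopes which we use go back to
Gale \cite{gale}. Neighborly polytopes are related to the sparse
distributions that a soft-max layer can represent in \cite{zucchet}.
Our upper bound borrows the use of expander graphs from \cite{sipser},
and the method of counting point configurations from \cite{goodman}.
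To our knowledge, Theorems~\ref{thm:lower}--\ref{thm:hard} are new.

\section{On the meaning of safety}
We denote the rows of a $C\times D$ matrix $\vec{U}$ by $\vec{u}_j$,
and call $\vec{U}$ an \emph{escape direction} if its rows are not all
equal and
\begin{equation}
  \label{eqn:escape}
  S_n\subseteq\argmax_j\,\bigl\langle\vec{u}_j,\xn\bigr\rangle
  \qquad\text{for } n=1,\dots,N.
\end{equation}
This property is preserved when the same vector is added to all rows.
The next lemma is the criterion of \cite{albert}, stated for soft
targets.

\begin{lemma}
  \label{lem:escape}
  The function $L|Z$ has exactly one minimum point iff there is no
  escape direction.
\end{lemma}
\begin{proof}
  Let
  \[
    G(\vec{U})=\sum_{n=1}^N G_n(\vec{U}),\qquad
    G_n(\vec{U})=\max_j\bigl\langle\vec{u}_j,\xn\bigr\rangle
    -\sum_j t_j^{(n)}\bigl\langle\vec{u}_j,\xn\bigr\rangle .
  \]
  The function $G$ is non-negative, convex and positively homogeneous,
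  and $G\le L\le G+N\log C$. Its zeros in $Z\setminus\{0\}$ are the
  escape directions in $Z$.

  If there are none, then $G(\vec{U})\ge c\|\vec{U}\|$ on $Z$ for some
  $c>0$, so a minimum exists. Moreover, $\rank\vec{X}=D$, since
  otherwise a matrix with rows orthogonal to all inputs would give an
  escape direction. The minimum is then unique by strict convexity.

  If $\vec{U}\in Z$ is an escape direction, then for every $\vec{W}$
  the convex function $s\mapsto L(\vec{W}+s\vec{U})$ is bounded on
  $[0,\infty)$. It is therefore non-increasing, and no minimum is
  unique.
\end{proof}

Thus safety depends only on the supports $S_n$. For a partition $\cP$
of the classes, let $\vec{T}/\cP$ be the target matrix obtained by
adding up the rows within each block. We say that the classes in a
block are \emph{merged}.

\begin{corollary}
  \label{cor:merge}
  A $D$-safe matrix remains $D$-safe if its supports are enlarged, or
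  if its classes are merged into at least two blocks.
\end{corollary}
\begin{proof}
  Enlarging the supports strengthens \eqref{eqn:escape}. An escape
  direction for $\vec{T}/\cP$ yields one for $\vec{T}$ by repeating
  rows.
\end{proof}

\section{The Hessian at the targets}
\subsection{The determinant test}
Let us substitute the targets for the outputs in the formula of
\cite{rychlik} for the Hessian. We obtain the operator
\[
  \vec{H}_{\vec{T}}:Z\to Z,\qquad
  \vec{H}_{\vec{T}}(\vec{U})=\sum_{n=1}^N
  \Bigl(\diag\bigl(\tn\bigr)-\tn\bigl(\tn\bigr)^\trans\Bigr)\,
  \vec{U}\,\xn\bigl(\xn\bigr)^\trans ,
\]
which is known before training begins. In the Frobenius inner product,
$\langle\vec{H}_{\vec{T}}(\vec{U}),\vec{U}\rangle$ is the sum over $n$
of the variance of the entries of $\vec{U}\xn$ under the distribution
$\tn$.

\begin{proposition}[Determinant test]
  \label{prop:test}
  If $\det\vec{H}_{\vec{T}}\ne0$, then $L|Z$ has a unique minimum point
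  $\widehat{\vec{W}}$, and
  \[ \|\widehat{\vec{W}}\|\le\frac{N\log C}{\sqrt{\tau\lambda}}, \]
  where $\lambda$ is the least eigenvalue of $\vec{H}_{\vec{T}}$ and
  $\tau$ is the least positive entry of $\vec{T}$.
\end{proposition}
\begin{proof}
  Fix $\vec{U}\in Z$ and $n$, and let $g_j\ge0$ be the largest entry of
  $\vec{U}\xn$ minus its $j$-th entry. Then
  $G_n(\vec{U})=\sum_jt_j^{(n)}g_j$, so $g_j\le G_n(\vec{U})/\tau$ on
  $S_n$. The $n$-th variance is at most
  $\sum_jt_j^{(n)}g_j^2\le G_n(\vec{U})^2/\tau$. Summing over $n$, we
  get $\tau\lambda\|\vec{U}\|^2\le G(\vec{U})^2$. Hence there is no
  escape direction. The bound follows from
  $G(\widehat{\vec{W}})\le L(\widehat{\vec{W}})\le L(0)=N\log C$.
\end{proof}

The determinant lemma of \cite{rychlik} concerns a square matrix
$\vec{X}$, and for invertible $\vec{X}$ the test is exact. Indeed, the
vectors $\vec{U}\xn\perp\ones$ are then arbitrary, so
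$\det\vec{H}_{\vec{T}}\neq0$ iff all entries of $\vec{T}$ are positive.
Positivity is also necessary for a minimum, because a critical point
must satisfy $\vec{y}^{(n)}=\tn$ for all $n$. Our results measure how
much the test can miss when $N>D$.

\subsection{Ties and their rank}
Condition \eqref{eqn:escape} requires $\vec{U}\xn$ to be constant on
$S_n$. We call these equations the \emph{ties}. They define the kernel
of the linear map
\[
  R_{\vec{X}}:\reals^{C\times D}\to
  \bigoplus_{n=1}^N\bigl(\reals^{S_n}/\reals\ones\bigr),\qquad
  R_{\vec{X}}(\vec{U})=\Bigl(\bigl(\vec{U}\xn\bigr)\big|_{S_n}\Bigr)_{n=1}^N,
\]
whose codomain has dimension $\nu(\vec{T})$. The ties are
\emph{independent} if $R_{\vec{X}}$ is onto. The variance formula shows
that $\kernel\vec{H}_{\vec{T}}=Z\cap\kernel R_{\vec{X}}$. In
particular, the determinant test fails for every $\vec{X}$ when
$\nu(\vec{T})<(C-1)D$.

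For a partition $\cP$ with $|\cP|$ blocks we define
\[
  \delta_D(\cP)=D\,(|\cP|-1)-\nu(\vec{T}/\cP),
  \qquad\text{and we let}\qquad
  \kappa(\vec{T})=\min_{|\cP|\ge2}\frac{\nu(\vec{T}/\cP)}{|\cP|-1}.
\]
The integer part of $\kappa(\vec{T})$ is the weak partition
connectivity of the hypergraph of supports \cite{frank}. The partition
into singletons will be called \emph{discrete}. The following is a form
of Whiteley's theorem \cite{whiteley}; a short proof is included in the
Appendix.

\begin{proposition}
  \label{prop:rank}
  For almost every $D\times N$ matrix $\vec{X}$,
  \[ \dim\kernel\vec{H}_{\vec{T}}=\max_{\cP}\delta_D(\cP). \]
  In particular, for almost every $\vec{X}$:
  \begin{enumerate}
  \item $\det\vec{H}_{\vec{T}}\ne0$ iff $D\le\kappa(\vec{T})$;
  \item the ties are independent if the discrete partition maximizes
    $\delta_D$;
  \item if $\delta_D(\cP)\le0$ for all non-discrete $\cP$, then every
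    escape direction has distinct rows.
  \end{enumerate}
\end{proposition}

Item (3) is obtained by applying the formula after merging two classes.
It leads to a small example in which the test misses a minimum.

\begin{example}
  Let $C=4$ and $D=2$, and let the supports be $\{1,2\}$, $\{1,3\}$,
  $\{1,4\}$, $\{2,3\}$, $\{3,4\}$. There are five disagreements for six
  weights. Item (3) applies, so for almost every $\vec{X}$ the rows of
  an escape direction would be four distinct points of the plane. The
  first three samples would give three non-parallel supporting lines of
  their convex hull, each containing $\vec{u}_1$ and a second point of
  the hull. This is impossible, so the targets are $2$-safe.
\end{example}

\section{A lower bound on the number of disagreements}
\subsection{Escape directions which persist}
To prove that targets are not safe, we need escape directions for a set
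of inputs of positive measure.

\begin{lemma}
  \label{lem:stable}
  Suppose that the ties are independent at some $D\times N$ matrix
  $\vec{X}$, and that $\vec{X}$ has an escape direction $\vec{U}$ for
  which every inclusion in \eqref{eqn:escape} is an equality. Then
  $\vec{T}$ is not $D$-safe.
\end{lemma}
\begin{proof}
  For $\tilde{\vec{X}}$ near $\vec{X}$ the map $R_{\tilde{\vec{X}}}$ is
  onto, so the orthogonal projection onto its kernel depends
  continuously on $\tilde{\vec{X}}$. The projection of $\vec{U}$
  satisfies the ties for $\tilde{\vec{X}}$. By continuity it has
  unequal rows and retains the strict inequalities against the classes
  outside $S_n$.
\end{proof}

\begin{lemma}
  \label{lem:degree}
  If $\vec{T}$ is $D$-safe, then every class lies in at least $D$
  ambiguous samples.
\end{lemma}
\begin{proof}
  Suppose that some class lies in $k<D$ ambiguous samples, and merge
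  all other classes. The resulting two-class problem has $k$ ambiguous
  samples. Give them the standard basis vectors
  $\vec{e}_2,\dots,\vec{e}_{k+1}$ as inputs. Give the remaining samples
  the input $\vec{e}_1$ or $-\vec{e}_1$, according to their class.
  Lemma~\ref{lem:stable} applies to the matrix with rows $\vec{e}_1$
  and $0$, which contradicts Corollary~\ref{cor:merge}.
\end{proof}

The next construction uses two moment curves. The inputs are placed on
the first one, which takes care of large supports. The rows of the
escape direction are placed on the second one, which takes care of
small supports.

\begin{lemma}
  \label{lem:two-curves}
  Let $d,s\ge1$, and assume that the ties are independent for almost
  every $d\times N$ input matrix. Assume that the samples are divided
  into \emph{heavy} and \emph{light} ones so that
  \begin{enumerate}
  \item $|S_n|\le s$ for every light sample;
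  \item every class lies either in all heavy samples, or in at most
    $(d-1)/2$ of them.
  \end{enumerate}
  Then $\vec{T}$ is not $(d+2s)$-safe.
\end{lemma}
\begin{proof}
  Let $\vec{a}_n=(1,n,\dots,n^{d-1})$ for $n=1,\dots,N$, and let $A_j$
  be the set of heavy samples in which $j$ lies. If $A_j$ consists of
  all heavy samples, put $\vec{v}_j=0$. Otherwise let
  $\vec{v}_j\in\reals^d$ be the coefficient vector of the polynomial
  $-\prod_{n\in A_j}(z-n)^2$. For every heavy $n$,
  \begin{equation}
    \label{eqn:heavy}
    \langle\vec{v}_j,\vec{a}_n\rangle\le0,
    \quad\text{with equality iff } j\in S_n.
  \end{equation}
  When $\vec{v}_j\ne0$, the vectors $\vec{a}_n$, $n\in A_j$, are
  linearly independent. So after a small perturbation of all
  $\vec{a}_n$ we can restore \eqref{eqn:heavy} by projecting each
  $\vec{v}_j$ onto the orthogonal complement of
  $\{\vec{a}_n:n\in A_j\}$. We choose the perturbation so that the ties
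  are independent for the inputs $\vec{a}_n$.

  Now number the classes $1,\dots,C$, take $\varepsilon>0$, and define
  vectors of $\reals^{d+2s}$ by
  \[
    \vec{u}_j=(\varepsilon\vec{v}_j,\;j,j^2,\dots,j^{2s}),\qquad
    \xn=(\vec{a}_n,\vec{b}_n).
  \]
  For heavy $n$ we take $\vec{b}_n=0$. By \eqref{eqn:heavy}, the set of
  maximizers in \eqref{eqn:escape} is then $S_n$. For light $n$, let
  $q_n$ be the polynomial of degree less than $|S_n|$ with
  $q_n(j)=\langle\vec{v}_j,\vec{a}_n\rangle$ for $j\in S_n$. We let
  $\vec{b}_n$ consist of the coefficients of $z,\dots,z^{2s}$ in
  $-\prod_{i\in S_n}(z-i)^2-\varepsilon q_n(z)$. Up to a term
  independent of $j$,
  \[
    \bigl\langle\vec{u}_j,\xn\bigr\rangle
    =-\prod_{i\in S_n}(j-i)^2
    +\varepsilon\bigl(\langle\vec{v}_j,\vec{a}_n\rangle-q_n(j)\bigr).
  \]
  The right-hand side vanishes on $S_n$, and for small $\varepsilon$ it
  is negative elsewhere. The rows $\vec{u}_j$ are distinct. The map
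  $R_{\vec{X}}$ is onto, even when restricted to matrices whose last
  $2s$ columns vanish. Hence Lemma~\ref{lem:stable} applies.
\end{proof}

\subsection{The two-thirds bound}
In general, some classes lie in too many large supports for
Lemma~\ref{lem:two-curves} to apply. We will merge these classes into
one, choosing them so that each accounts for many disagreements.

\begin{theorem}
  \label{thm:lower}
  If $\vec{T}$ is $D$-safe, then $\kappa(\vec{T})>\frac23(D-4)$. In
  particular,
  \[ \nu(\vec{T})>\tfrac23(D-4)(C-1). \]
\end{theorem}
\begin{proof}
  \textbf{Step 1: Reductions.}
  Let $\kappa=\kappa(\vec{T})$. Merging the blocks of a partition which
  attains $\kappa$ preserves both $\kappa$ and safety. We may therefore
  assume that $\nu(\vec{T})=\kappa\,(C-1)$. Merging a non-empty set $B$
  of classes removes $\sum_n(|S_n\cap B|-1)_+$ disagreements, where
  $x_+=\max(x,0)$, and leaves at least $\kappa\,(C-|B|)$. Hence
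  \begin{equation}
    \label{eqn:sparse}
    \sum_n\bigl(|S_n\cap B|-1\bigr)_+\le\kappa\,(|B|-1).
  \end{equation}
  By Lemma~\ref{lem:degree},
  \begin{equation}
    \label{eqn:count1}
    D\,C\le\sum_{n:\,|S_n|\ge2}|S_n|.
  \end{equation}
  The right-hand side is at most $2\nu(\vec{T})$, so $D<2\kappa$. Put
  $d=D-8$. We have to show that $D+d<3\kappa$. This is now clear if
  $d\le\kappa$, so we assume that $d>\kappa$. In particular, $d\ge1$.

  \smallskip\noindent\textbf{Step 2: The classes to be merged.}
  Let $m=\lfloor(d-1)/2\rfloor$. Choose a set $F$ of classes which
  maximizes
  \[
    \Psi(F)=\bigl(m+\tfrac12\bigr)|F|-\sum_n\bigl(|S_n\cap F|-3\bigr)_+ ,
  \]
  and let $K$ be its complement. We write $f_n=|S_n\cap F|$ and
  $k_n=|S_n\cap K|$, and we call sample $n$ heavy if $f_n\ge4$.

  Removing a class from $F$ cannot increase $\Psi$. Hence every class
  of $F$ lies in at most $m$ heavy samples. Adding a class to $F$
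  cannot increase $\Psi$ either. Hence every class of $K$ lies in at
  least $m+1\ge d/2$ samples with $f_n\ge3$, and
  \begin{equation}
    \label{eqn:count2}
    d\,|K|\le\sum_{n:\,f_n\ge3}2k_n .
  \end{equation}

  The set $K$ is not empty. Indeed,
  $\delta_d(\cP)\le(d-\kappa)(|\cP|-1)$ for all $\cP$, with equality
  for the discrete partition. By Proposition~\ref{prop:rank}, the ties
  are independent for almost all inputs in dimension $d$. If $K$ were
  empty, Lemma~\ref{lem:two-curves} with $s=4$ would show that
  $\vec{T}$ is not $D$-safe.

  \smallskip\noindent\textbf{Step 3: The remaining classes.}
  Merge $K$ into a single class, called $0$, and insert $0$ into the
  support of every heavy sample. Let $\vec{T}'$ be a target matrix with
  the resulting supports $S_n'$. We claim that
  \begin{equation}
    \label{eqn:count3}
    d\,|F|\le\sum_n\bigl(|S_n'|-1\bigr).
  \end{equation}
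  Suppose not. Then $\delta_d$, computed for $\vec{T}'$, is positive at
  the discrete partition of $F\cup\{0\}$. Let $\cP$ maximize it. The
  maximum is positive, so $|\cP|\ge2$. Splitting a block $B$ not
  containing $0$ into singletons raises $\delta_d$ by at least
  $(d-\kappa)(|B|-1)$, according to \eqref{eqn:sparse}. Hence all such
  blocks are singletons.

  The matrix $\vec{T}'/\cP$ is $D$-safe by Corollary~\ref{cor:merge}.
  Its discrete partition maximizes $\delta_d$, so its ties are
  independent for almost all inputs in dimension $d$. The block
  containing $0$ lies in all heavy samples, and every other block lies
  in at most $m$ of them. Every light support has at most $3+1$
  elements. By Lemma~\ref{lem:two-curves}, $\vec{T}'/\cP$ is not
  $(d+8)$-safe. This contradiction proves \eqref{eqn:count3}.

  \smallskip\noindent\textbf{Step 4: Counting.}
  We add \eqref{eqn:count1}, \eqref{eqn:count2} and \eqref{eqn:count3}.
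  Sample $n$ contributes at most $3(|S_n|-1)$ to the right-hand side:
  \begin{itemize}
  \item if $|S_n|=1$, it contributes $0$;
  \item if $|S_n|\ge2$ and $f_n\le2$, it contributes at most
    $|S_n|+0+(|S_n|-1)\le3(|S_n|-1)$;
  \item if $f_n\ge3$, it contributes at most
    $(f_n+k_n)+2k_n+f_n\le3(f_n+k_n-1)$.
  \end{itemize}
  Therefore $(D+d)\,C\le3\nu(\vec{T})=3\kappa\,(C-1)$, and
  $D+d<3\kappa$.
\end{proof}

\section{A construction of sparse safe targets}
We say that $\vec{X}$ is in \emph{general position} if any $D$ of its
columns are linearly independent. Almost every $\vec{X}$ has this
property.

In Example~\ref{ex:star} it takes $D$ equations to force a row of an
escape direction to agree with the first row. We will see that about
$D/2$ equations do this for nearly all rows, provided that many classes
share the same samples. An expander graph then disposes of the
exceptional rows.

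\subsection{Few sets of inputs lie in a face}
We need two classical results.
\begin{itemize}
\item By the Upper Bound Theorem \cite{mcmullen}, a polytope of
  dimension $\ell$ with at most $M$ facets has at most
  $2\binom{M}{\lfloor\ell/2\rfloor}$ vertices.
\item By Warren's theorem \cite{warren}, a list of $m\ge\ell$ real
  polynomials of degree at most $\Delta$ in $\ell$ variables attains at
  most $(4e\Delta m/\ell)^\ell$ sign patterns in $\{\pm1\}^m$.
\end{itemize}
Given $\vec{x}^{(1)},\dots,\vec{x}^{(M)}\in\reals^D$, we call a set
$A\subseteq\{1,\dots,M\}$ \emph{facial} if there is a vector
$\vec{u}\ne0$ such that $\langle\vec{u},\xn\rangle\le0$ for all
$n\le M$, with equality for all $n\in A$.

\begin{lemma}
  \label{lem:facial}
  Let $M\ge\max(11,2D)$, $q=\lfloor(D-1)/2\rfloor$ and $q<h\le D$. For
  $M$ vectors in general position in $\reals^D$, the proportion of
  facial sets among the sets of size $h$ is at most
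  \begin{equation}
    \label{eqn:p}
    p=2^D\left(\frac{h}{M-h}\right)^{h-q}.
  \end{equation}
  As the vectors vary in general position, at most $2^{DM^2}$ different
  families of facial sets occur.
\end{lemma}
\begin{proof}
  The cone
  $\{\vec{u}:\langle\vec{u},\xn\rangle\le0\text{ for all }n\le M\}$ is
  pointed, so each of its non-zero faces contains an extreme ray. An
  extreme ray is orthogonal to exactly $D-1$ of the vectors, and the
  facial sets are the subsets of the $(D-1)$-sets arising in this way.
  The extreme rays correspond to the vertices of a cross-section of the
  cone, so there are at most $2\binom Mq$ of them. This leaves at most
  $2^D\binom Mq$ facial sets. The bound \eqref{eqn:p} follows, because
  $\binom Mi/\binom M{i+1}\le h/(M-h)$ for $i<h$.

  A $(D-1)$-set arises from an extreme ray iff all other vectors lie on
  one side of its span. This is determined by the signs of the
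  $D\times D$ minors. We apply Warren's theorem with $\ell=DM$,
  $\Delta=D$ and $m=2^M$, repeating minors as needed. It gives at most
  $(4e\,2^M/M)^{DM}\le2^{DM^2}$ sign patterns.
\end{proof}

\subsection{An expander graph}
The following lemma is a standard first moment estimate.

\begin{lemma}
  \label{lem:expander}
  Let $k,r\ge1$ be integers, $\beta>1$ and
  $\gamma=(9e\,2^r)^{-1/(\beta-1)}$. There is a bipartite multigraph
  with $2k$ left vertices of degree $r$ and $k$ right vertices of
  degree $2r$, in which every non-empty set $J$ of at most $\gamma k$
  vertices spans fewer than $\beta|J|$ edges.
\end{lemma}
\begin{proof}
  Match the $2rk$ left half-edges to the $2rk$ right half-edges
  uniformly at random. Fix a set $J$ of $v\le\gamma k$ vertices. Among
  its left half-edges there are at most $2^{rv}$ subsets of size
  $\lceil\beta v\rceil$. Each subset is matched entirely into $J$ with
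  probability at most $(v/k)^{\beta v}$. There are at most $(3ek/v)^v$
  choices of $J$. So the probability of failure is at most
  \[
    \sum_{1\le v\le\gamma k}\Bigl(3e\,2^r(v/k)^{\beta-1}\Bigr)^v
    \le\sum_{v\ge1}3^{-v}<1. \qedhere
  \]
\end{proof}

\subsection{The targets}
\begin{theorem}
  \label{thm:upper}
  In each of the following cases there is a matrix $\vec{T}$ with $C$
  rows, satisfying the stated bound, for which $L|Z$ has a unique
  minimum point for \textbf{every} $\vec{X}$ in general position in
  dimension $D$.
  \begin{enumerate}
  \item For any $D$ and all sufficiently large $C$:
    \[ \nu(\vec{T})\le\tfrac23(D+3)(C-1). \]
  \item For any $\varepsilon\in(0,\frac14]$, $D\ge c_\varepsilon$ and
    $C\ge c_\varepsilon D^2$, where $c_\varepsilon$ depends only on
    $\varepsilon$:
    \[ \nu(\vec{T})\le\bigl(\tfrac23+2\varepsilon\bigr)(C-1)D. \]
  \end{enumerate}
\end{theorem}
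\begin{proof}
  Let $k=\lfloor(C-1)/3\rfloor$. The parameters $h$, $r$, $\beta$ and
  $M$ will be chosen at the end. The classes are a class $0$, the $3k$
  vertices of the graph of Lemma~\ref{lem:expander}, and at most two
  spare classes. Every left vertex $j$ receives a set
  $A_j\subseteq\{1,\dots,M\}$ of size $h$. There are three kinds of
  samples:
  \begin{itemize}
  \item for each $n\le M$, a sample with support
    $\{0\}\cup\{j:n\in A_j\}$;
  \item for each edge of the graph, a sample supported on its two ends;
  \item for each spare class $j$, $D$ samples with support $\{0,j\}$.
  \end{itemize}
  Thus
  \begin{equation}
    \label{eqn:cost}
    \nu(\vec{T})\le2k(h+r)+2D\le\tfrac23(h+r)(C-1)+2D.
  \end{equation}

  Suppose that $\vec{X}$ is in general position and has an escape
  direction, normalized so that $\vec{u}_0=0$. The rows of the spare
  classes vanish, so the set $J$ of vertices with $\vec{u}_j\ne0$ is
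  not empty. For $j\in J$, the vector $\vec{u}_j$ is orthogonal to the
  inputs of all edges which leave $J$ at $j$. If $j$ is a left vertex,
  $\vec{u}_j$ is also orthogonal to the inputs indexed by $A_j$. A
  non-zero vector is orthogonal to at most $D-1$ inputs. Therefore, in
  the subgraph spanned by $J$,
  \begin{equation}
    \label{eqn:degrees}
    \text{left degrees are}\ \ge h+r-D+1,\qquad
    \text{right degrees are}\ \ge2r-D+1.
  \end{equation}
  We will choose $\beta$ so that \eqref{eqn:degrees} forces $J$ to span
  at least $\beta|J|$ edges. Then $|J|>\gamma k$. Since a left vertex
  has degree $r$, the set $J$ contains more than $\mu k$ left vertices,
  where $\mu=\beta\gamma/r$.

  Class $0$ lies in each of the first $M$ samples, so
  $\langle\vec{u}_j,\xn\rangle\le0$ for all $j$ and all $n\le M$. Hence
  $A_j$ is facial for every left vertex $j\in J$. It therefore suffices
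  to choose the sets $A_j$ so that, for every $\vec{X}$ in general
  position, $A_j$ is facial for at most $\mu k$ indices $j$.

  We choose the sets independently and uniformly at random. By
  Lemma~\ref{lem:facial}, the probability of failure is at most
  $2^{DM^2}\,2^{2k}\,p^{\mu k}$. So a good choice exists whenever
  \begin{equation}
    \label{eqn:condition}
    DM^2+2k<\mu k\log_2(1/p).
  \end{equation}

  \noindent\textbf{Case (1):} Let $h=\lceil D/2\rceil=q+1$ and $r=h+1$.
  The bounds in \eqref{eqn:degrees} are at least $2$ and $3$. If $J$
  spans $E$ edges, then $|J|\le E/2+E/3$, so we take $\beta=6/5$. Now
  $\mu$ depends only on $D$, while $p\to0$ as $M\to\infty$. Fix
  $M\ge\max(11,2D)$ with $\mu\log_2(1/p)\ge3$. Then
  \eqref{eqn:condition} holds for all $k>DM^2$. Since $h+r\le D+2$, the
  stated bound follows from \eqref{eqn:cost} once $C-1\ge3D$.

  \smallskip\noindent\textbf{Case (2):} Let
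  $h=r=\lceil(\frac12+\varepsilon)D\rceil$, and assume
  $D\ge2/\varepsilon$. Then $D\ge8$ and $r\le D$. Both bounds in
  \eqref{eqn:degrees} exceed $2\varepsilon D$, so we take
  $\beta=\varepsilon D$. From $\beta-1\ge\varepsilon D/2$ and
  $9e\,2^r\le2^{2D}$ we get
  \[ \mu\ge\mu_0:=\varepsilon\,2^{-4/\varepsilon}. \]
  Let $M=aD$ with $a=1+\lceil2^{2/\varepsilon}\rceil$. Then
  $h/(M-h)\le2^{-2/\varepsilon}$ and $h-q\ge\varepsilon D$, so
  $p\le2^{-D}$. Thus \eqref{eqn:condition} holds if $D\ge4/\mu_0$ and
  $k>2a^2D^2/\mu_0$. Finally, by \eqref{eqn:cost},
  \[
    \frac{\nu(\vec{T})}{(C-1)D}
    \le\frac23+\frac{4\varepsilon}3+\frac4{3D}+\frac2{C-1},
  \]
  which is at most $\frac23+2\varepsilon$ if $c_\varepsilon$ is large
  enough.
\end{proof}

Theorems~\ref{thm:lower} and \ref{thm:upper}, together with
Proposition~\ref{prop:rank}(1), have the following consequences.

\begin{corollary}[Disagreements per weight]
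  If $D\to\infty$ and $C/D^2\to\infty$, then
  \[ \frac{\nu_{\min}(C,D)}{(C-1)D}\longrightarrow\frac23 . \]
\end{corollary}

\begin{corollary}[The reach of the determinant test]
  If $\vec{T}$ is $D$-safe, then $\det\vec{H}_{\vec{T}}\ne0$ for almost
  all inputs in every dimension up to $\frac23(D-4)$. On the other
  hand, for every $D$ there is a $D$-safe $\vec{T}$ such that
  $\det\vec{H}_{\vec{T}}=0$ for all inputs in every dimension above
  $\frac23(D+3)$.
\end{corollary}

\begin{remark}
  The number of classes has to grow with $D$ for this saving to occur.
  After the reduction in Step~1 of Theorem~\ref{thm:lower}, the ties
  are independent for almost all inputs in every dimension
  $d\ge\kappa(\vec{T})$. Lemma~\ref{lem:two-curves}, with all samples
  light and $s=C$, then gives $\kappa(\vec{T})>D-2C$ for $D$-safe
  targets. So the rate tends to $1$ if $C/D\to0$. We have not
  determined it for $C$ between the orders $D$ and $D^2$.
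\end{remark}

\section{The complexity of recognizing safe targets}
The problem of deciding safety is hard already when the determinant
test is short of a single disagreement.

\begin{theorem}
  \label{thm:hard}
  Given $\vec{T}$ and $D$, it is coNP-hard to decide whether $\vec{T}$
  is $D$-safe. This remains true if $\nu(\vec{T})=(C-1)D-1$.
\end{theorem}
\begin{proof}
  It is NP-complete to decide whether the points of a given family of
  triples can be colored with two colors so that no triple is
  monochromatic \cite{lovasz}. Take such a family, with at least two
  members, and form the union of two disjoint copies of it. Let the
  points be $1,\dots,M$. List the triples as $B_1,\dots,B_k$,
  alternating between the two copies.

  Let $D=M-1$, and let the classes be $0,1,\dots,k$. For $n\le M$,
  sample $n$ has support $\{0\}\cup\{j:n\notin B_j\}$. In addition there
  are \emph{pair samples}: two with support $\{j,j+1\}$ for each
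  $1\le j<k$, and one with support $\{k,1\}$. Each target is uniform on
  its support. We have $\nu(\vec{T})=k(M-3)+2k-1=kD-1$. We claim that
  $\vec{T}$ fails to be $D$-safe iff a coloring exists.

  \smallskip\noindent\textbf{From an escape direction to a coloring.}
  Let $\cP$ have $b\ge1$ blocks $P$ not containing $0$, and let it
  separate the two classes of $c$ pair samples. Then
  \[
    \delta_D(\cP)=\sum_{P}\Bigl(\Bigl|\bigcap_{j\in P}B_j\Bigr|-1\Bigr)-c .
  \]
  This equals $-1$ if $\{1,\dots,k\}$ is a block. Otherwise the cycle
  $1,\dots,k$ meets $b'\ge\max(b,2)$ blocks, and $c\ge2b'-1$. Each
  summand is at most $2$, with equality only for singletons. So
  $\delta_D(\cP)>0$ requires that all $P$ be singletons and $b'=b$,
  which means that $\cP$ is discrete.

  If $\vec{T}$ is not $D$-safe, Proposition~\ref{prop:rank}(3) therefore
  gives a matrix $\vec{X}$ in general position and an escape direction
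  with $\vec{u}_0=0$ and $\vec{u}_j\ne0$ for $j\ge1$. The first $M=D+1$
  inputs satisfy a relation $\sum_n\chi_n\xn=0$ with all $\chi_n\ne0$.
  Hence
  \[ \sum_{n\in B_j}\chi_n\bigl\langle\vec{u}_j,\xn\bigr\rangle=0
     \qquad\text{for } j=1,\dots,k. \]
  The three inner products are non-positive and not all zero. So
  $\chi_n$ takes both signs on $B_j$, and the signs form a coloring.

  \smallskip\noindent\textbf{From a coloring to an escape direction.}
  Let $\boldsymbol\chi\in\{\pm1\}^M$ be a coloring. Identify $\reals^D$
  with $\boldsymbol\chi^\perp\subseteq\reals^M$. For $n\le M$ let $\xn$
  be the orthogonal projection of $\vec{e}_n$, so that
  $\langle\vec{u},\xn\rangle$ is the $n$-th coordinate of $\vec{u}$. Let
  $V_j$ be the plane of vectors in $\boldsymbol\chi^\perp$ which vanish
  outside $B_j$. As $B_j$ carries both colors, some $\vec{u}_j\in V_j$
  is negative on all of $B_j$. With $\vec{u}_0=0$, condition
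  \eqref{eqn:escape} holds with equality for $n\le M$.

  Consider a pair sample $\{i,j\}$. The triples $B_i$ and $B_j$ come
  from different copies, so $V_i\cap V_j=0$ and no third triple is
  contained in $B_i\cup B_j$. The sum of the coordinates outside
  $B_i\cup B_j$ is thus a functional which vanishes on $\vec{u}_0$,
  $\vec{u}_i$, $\vec{u}_j$ and is negative on all other rows. Add to it
  a small functional with equal positive values on $\vec{u}_i$ and
  $\vec{u}_j$. We see that the inputs whose set of maximizers is exactly
  $\{i,j\}$ form a non-empty open subset of the hyperplane
  $(\vec{u}_i-\vec{u}_j)^\perp$.

  By Lemma~\ref{lem:stable}, it remains to choose the inputs in these
  open sets so that the ties are independent. Independence means that
  some maximal minor is non-zero, so it suffices to verify it at one
  point of the product of the hyperplanes. For every $j$, with indices
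  read cyclically, let one sample $\{j-1,j\}$ have an input orthogonal
  to $V_{j-1}$ and to $\vec{u}_j$, but not to $V_j$. For $j<k$, let the
  remaining sample $\{j,j+1\}$ have an input whose inner products with
  $\vec{u}_j$ and $\vec{u}_{j+1}$ equal $1$.

  Let rows $\vec{u}_j'$ with $\vec{u}_0'=0$ satisfy the ties for these
  inputs. The first $M$ samples give $\vec{u}_j'\in V_j$. The pair
  samples of the first kind give $\vec{u}_j'=c_j\vec{u}_j$, and those of
  the second kind make all $c_j$ equal. Hence
  $\rank R_{\vec{X}}=kD-1=\nu(\vec{T})$, as required.
\end{proof}

\appendix
\section{The generic rank of the ties}
Here we prove Proposition~\ref{prop:rank}. The device of
differentiating the equations and pairing the result with a stress is
familiar from rigidity theory; see \cite{connelly}.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
  The matrices in $Z$ whose rows are constant on the blocks of $\cP$
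  form a space of dimension $D(|\cP|-1)$. On this space the ties amount
  to $\nu(\vec{T}/\cP)$ equations. Hence
  $\dim\kernel\vec{H}_{\vec{T}}\ge\delta_D(\cP)$ for every $\vec{X}$
  and every $\cP$.

  For the opposite inequality, let $\vec{X}$ be such that the ties of
  each of the finitely many matrices $\vec{T}/\cP$ have the largest
  possible rank. Almost every $\vec{X}$ qualifies. We claim that if the
  ties of $\vec{T}$ are dependent, then there are classes $i\ne j$ with
  $\vec{u}_i=\vec{u}_j$ for all $\vec{U}\in\kernel R_{\vec{X}}$.

  Call a $C\times N$ matrix $\boldsymbol\Omega$ a \emph{stress} if its
  $n$-th column is supported in $S_n$ for all $n$, and
  \[ \ones^\trans\boldsymbol\Omega=0,\qquad
     \boldsymbol\Omega\,\vec{X}^\trans=0. \]
  The stresses are exactly the functionals on the codomain of
  $R_{\vec{X}}$ which vanish on its image. So there is a non-zero
  stress, and we choose one with the fewest non-zero entries. Its
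  column sums vanish, so it has two non-zero rows $i\ne j$.

  Let $\vec{U}\in\kernel R_{\vec{X}}$, and let $\vec{E}$ be any
  $D\times N$ matrix. The rank of the ties is constant near $\vec{X}$,
  so $\vec{U}$ extends to a smooth curve
  $\vec{U}(s)\in\kernel R_{\vec{X}+s\vec{E}}$. Differentiating
  $\langle\boldsymbol\Omega,\vec{U}(s)(\vec{X}+s\vec{E})\rangle=0$ at
  $s=0$ and using $\boldsymbol\Omega\vec{X}^\trans=0$, we obtain
  $\langle\boldsymbol\Omega,\vec{U}\vec{E}\rangle=0$. As $\vec{E}$ is
  arbitrary, $\vec{v}^\trans\boldsymbol\Omega=0$ for every column
  $\vec{v}$ of $\vec{U}$. It follows that
  $(\diag(\vec{v})-v_i\vec{I})\,\boldsymbol\Omega$ is again a stress.
  It has fewer non-zero entries than $\boldsymbol\Omega$, so it is zero.
  Hence $v_j=v_i$, which proves the claim.

  We may thus merge $i$ and $j$ without changing the dimension of the
  kernel. Repeating this step, we arrive at a partition $\cP$, possibly
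  with one block, for which the ties of $\vec{T}/\cP$ are independent.
  For this partition, $\dim\kernel\vec{H}_{\vec{T}}=\delta_D(\cP)$.
\end{proof}

\end{document}
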